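# A Short Proof of the Canonical Form for First-Order Distributed Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sundararajan, Van Scoy, and Lessard showed that five parameters describe every convergent linear distributed optimization algorithm with two states per agent and with one gradient evaluation and one communication round per iteration. We give a short time-domain proof. One change of variables puts any such algorithm in observer form, and the five parameters appear after passing to the limit and averaging over the agents. The proof needs no pole–zero lemma and no expansion in matrix entries. We also make the hypothesis on the graphs explicit and identify an unavoidable boundary exception to one of the technical conditions.

## 1 Introduction

Suppose $n$ agents on an undirected graph each hold a continuously differentiable function $f_i:\mathbb R^d\to\mathbb R$ and jointly seek

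$$x^\star=\arg\min_x f(x),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

Methods for this problem include EXTRA [2], NIDS [3], Exact Diffusion [4], and DIGing [5]. Sundararajan, Van Scoy, and Lessard [1] showed that all of these are instances of one iteration. Their proof decouples the system along the Laplacian eigenvectors and establishes a lemma on the poles, zeros, and stability of the resulting transfer functions. It then imposes that lemma on twelve coefficients expanded in sixteen matrix entries. Later work gives fixed-point tests for larger classes of algorithms [6], derives pole–zero conditions from the final value theorem [7], and develops equivalence through transfer functions [8]. We know of no other proof of the canonical form itself.

Our proof replaces the lemma and the expansion by two identities for the adjugate of a $2\times2$ matrix, followed by a limit. The ingredients are known:

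- The observer form is classical [9].
- Extracting structure from steady-state equations is the idea of the internal model principle [10]. Control-theoretic arguments of this kind are applied to optimization in [11, 12].
- Quadratic test problems are used in [7, 12].
- A conserved average is used in [1] to prove condition T3 below. Here it also yields the form of the algorithm.

**Algorithm properties.** The class studied in [1] is defined by three requirements.

- **P1.** An agent stores at most two vectors in $\mathbb R^d$.
- **P2.** An iteration consists of at most one exchange with neighbors, one local gradient evaluation, and one state update, in any order.
- **P3.** The updates are linear, deterministic, and time-invariant, and are the same for every agent and every coordinate.

These algorithms and our test problems act coordinatewise, so we take $d=1$. Vectors in $\mathbb R^n$ collect the agents' variables. We write $\bar y=\frac1n\mathbf 1^{\mathsf T}y$ for an average and $\nabla\mathbf f(y)=(f_i'(y_i))_{i=1}^n$ for the local gradients.

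### 1.1 Canonical form

Let $\mathcal L$ be the family of Laplacians on which an algorithm is required to work. Let $\Lambda$ be the set of all nonzero eigenvalues of its members.

**Assumption 1.** Each $L\in\mathcal L$ is symmetric and positive semidefinite, with kernel spanned by $\mathbf 1$. The set $\Lambda$ has at least three elements.

The family may consist of a single graph. The condition on $\Lambda$ is implicit in [1], where a quadratic that vanishes on $\Lambda$ is taken to be zero. The theorem is false without it (Remark 6).

The canonical form of [1], with parameters $\alpha,\zeta_0,\zeta_1,\zeta_2,\zeta_3$, is

$$\begin{aligned}
y^k&=(I-\zeta_3L)x^k,\qquad u^k=\nabla\mathbf f(y^k),\\
x^{k+1}&=x^k-\zeta_1Lx^k+(\zeta_0I+\zeta_2L)w^k-\alpha u^k,\\
w^{k+1}&=w^k-Lx^k.
\end{aligned}\tag{2}$$

**Technical conditions.**

- **T1.** $\alpha\ne0$.
- **T2.** For each $u\perp\mathbf 1$, some $w$ satisfies $(\zeta_0I+\zeta_2L)w=\alpha u$.
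- **T3.** $\zeta_0\bar w^0=0$.

### 1.2 Main results

A fixed point is *optimal* if it has $y=x^\star\mathbf 1$. In [1], convergence to such a point is assumed for a general objective. We require only that the gradient evaluation points $y^k$ converge, and only on the simplest objectives.

**Definition 2** (Convergence). Fix $m>0$. The *test problems* are

$$f_i(y)=\tfrac m2(y-x^\star)^2+g_iy,\qquad x^\star\in\mathbb R,\quad g\perp\mathbf 1.$$

An algorithm is *convergent* if each $L\in\mathcal L$ admits an initial state from which $y^k\to x^\star\mathbf 1$ on every test problem.

The initial state is chosen before the objective, since otherwise an algorithm could start at $x^\star$ and do nothing. As in [1], two algorithms are *equivalent* if they have the same transfer function, defined in Section 2.

The first result of [1] is included for completeness and proved in Appendix 5.1.

**Theorem 3** (Sufficiency). *Suppose T1–T3 hold and $x^\star$ is the only stationary point of $f$. Then (2) has a fixed point on the invariant set $\bar w=\bar w^0$, and every such fixed point is optimal.*

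The second is the canonical form theorem, which we prove in Appendix 5.2.

**Theorem 4** (Necessity). *Let an algorithm satisfy P1–P3 and be convergent.*

*(a) It is equivalent to (2) for exactly one choice of $\alpha,\zeta_0,\zeta_1,\zeta_2,\zeta_3$, and this choice satisfies T1.*

*(b) With these parameters, (2) converges from $x^0=w^0=0$. Every run of (2) with $y^k\to x^\star\mathbf 1$ satisfies T3.*

*(c) T2 holds for every $L\in\mathcal L$, unless $1/\zeta_3$ is an eigenvalue of $L$ and is the least or greatest element of $\Lambda$. Even then, T2 holds if (2) has an optimal fixed point for every test problem.*

*(d) The parameterization is minimal. No continuously differentiable family of algorithms satisfying P1–P3 with fewer than five parameters contains an equivalent of every convergent one.*

Suppose $\Lambda$ has no least or greatest element, as when $\mathcal L$ consists of all Laplacians with norm below a given bound. Then the exception in (c) is void, and we obtain exactly the conclusions of [1]. For every other $\Lambda$ on which convergence is possible, the exception does occur (Remark 7). The proof in [1] does not encounter it, because it takes the limit point to be a fixed point of (2). That is the case covered by the second sentence of (c).

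## 2 Observer form interpretation

Following [1], we model an algorithm satisfying P1–P3 by

$$\xi^{k+1}=A(L)\xi^k+B(L)u^k,\qquad y^k=C(L)\xi^k,\qquad u^k=\nabla\mathbf f(y^k). \tag{3}$$

Here $\xi^k$ stacks two vectors in $\mathbb R^n$, one of which may be unused. The matrices $A(\lambda)$, $B(\lambda)$, and $C(\lambda)$ have sizes $2\times2$, $2\times1$, and $1\times2$. Their entries are affine in $\lambda$, and $L$ is substituted entrywise.

At least one of $B$ and $C$ is constant. Indeed, an exchange that precedes the gradient evaluation cannot transmit $u^k$, and one that follows it cannot affect $y^k$. The transfer function is $G_\lambda(z)=C(\lambda)(zI-A(\lambda))^{-1}B(\lambda)$.

Put $M=I-A$ and define four polynomials in $\lambda$:

$$\tau=\operatorname{tr}M,\qquad \delta=\det M,\qquad \nu=CB,\qquad \rho=C\operatorname{adj}(M)B. \tag{4}$$

The following lemma holds whether or not the algorithm converges. Its proof is in Appendix 5.3.

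**Lemma 5.** *The polynomials $\tau,\nu$ have degree at most one, and $\delta,\rho$ have degree at most two. With $h^k=(C\operatorname{adj}M)(L)\,\xi^k$, every run of (3) satisfies*

$$y^{k+1}=y^k-\tau(L)y^k+h^k+\nu(L)u^k, \tag{5a}$$

$$h^{k+1}=h^k-\delta(L)y^k+\rho(L)u^k. \tag{5b}$$

*Moreover,*

$$G_\lambda(z)=\frac{\nu(\lambda)(z-1)+\rho(\lambda)}{(z-1)^2+\tau(\lambda)(z-1)+\delta(\lambda)}. \tag{6}$$

The canonical form (2) has

$$M=\begin{bmatrix}\zeta_1\lambda&-\zeta_0-\zeta_2\lambda\\ \lambda&0\end{bmatrix},\qquad B=\begin{bmatrix}-\alpha\\0\end{bmatrix},\qquad C=\begin{bmatrix}1-\zeta_3\lambda&0\end{bmatrix}.$$

Hence it has $h=(I-\zeta_3L)(\zeta_0I+\zeta_2L)w$ and

$$\tau=\zeta_1\lambda,\qquad \delta=\lambda(\zeta_0+\zeta_2\lambda),\qquad \nu=-\alpha(1-\zeta_3\lambda),\qquad \rho=0. \tag{7}$$

By the degree bounds, the polynomials of an algorithm have the form (7) with $\alpha\neq0$ precisely when

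$$\rho=0,\qquad \delta(0)=0,\qquad \tau(0)=0,\qquad \nu(0)\ne0. \tag{8}$$

The existence part of Theorem 4 therefore amounts to showing that convergence forces (8).

## 3 Reading off the canonical parameters

The parameters of a convergent algorithm are found by computing the trace, the determinant, and the product $CB$ in (4), and comparing them with (7). The remarks below concern the hypotheses of Theorem 4 and are not used in its proof.

**Remark 6** (Two eigenvalues do not suffice). Let $\Lambda\subseteq\{\mu_1,\mu_2\}$ with $\mu_1,\mu_2>0$, and put $W_j=I-L/\mu_j$. Then $W_2W_1=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. The algorithm

$$y^k=W_2q^k,\qquad p^{k+1}=y^k-u^k/m,\qquad q^{k+1}=W_1p^k$$

satisfies P1–P3. On every test problem it gives $y^{k+2}=W_2W_1(y^k-u^k/m)=x^\star\mathbf 1$. However, $G_0(z)=-1/(m(z^2-1))$, whereas every canonical form has $G_0(z)=-\alpha/(z-1)$.

**Remark 7** (The exception to T2 occurs). Let $\Lambda\subset(0,\beta]$ have a least or greatest element $\mu$. Set $\alpha=\varepsilon$, $\zeta_1=1/\beta$, and $\zeta_3=1/\mu$. Choose $\zeta_0,\zeta_2$ so that $\zeta_0+\zeta_2\lambda=\varepsilon|\lambda-\mu|$ on $\Lambda$. In (2), take $y^k=x^k$ and replace $\alpha u^k$ by $\alpha(I-\zeta_3L)u^k$. This realization appears in [1, Remark 8] and still satisfies (7).

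Run it from the zero state on a test problem.

- The state components with eigenvalue $\mu$ receive no input and remain zero.
- The average $\bar x^k$ performs gradient descent with stepsize $\varepsilon$, and $\bar w^k=0$.
- For every other $\lambda\in\Lambda$, the coefficient $b$ in (11) below satisfies $\lambda(1/\beta-\varepsilon m/\mu)\le b\le1+\varepsilon m$, while $0<\delta\le\varepsilon\beta\lambda$.

For small $\varepsilon>0$, the stability condition (13) therefore holds at all these other eigenvalues. So $x^k=y^k$ converges to $x^\star\mathbf 1$. By (5a), $h^k=(\zeta_0I+\zeta_2L)w^k$ converges, and hence so does $w^k$. The algorithm thus converges to an optimal fixed point. Yet T2 fails for every $L$ with eigenvalue $\mu$, because $\zeta_0+\zeta_2\mu=0$.

**Remark 8** (Gradient-based starts). Suppose the initial state is instead computed from the gradients at prescribed points $p_i$, and the algorithm converges whenever the curvatures $m_i$ are near $m$. Pick $c\notin\{p_1,\dots,p_n\}$. For $(x^\star,g)$ near $(c,0)$, choose $m_i$ near $m$ so that $f_i'(y)=m_i(y-x^\star)+g_i$ equals $m(p_i-c)$ at $y=p_i$. The initial state then stays fixed while $(x^\star,g)$ ranges over an open set. This is all that the proof of Theorem 4(a) uses, so that part applies to such starts as well.

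### 3.1 Example: Exact Diffusion

With gossip matrix $I-\frac12L$ and $\omega=1-\frac12\lambda$, Exact Diffusion [4] has

$$M=\begin{bmatrix}1&-1\\ \omega&1-2\omega\end{bmatrix},\qquad B=-\alpha\begin{bmatrix}1\\ \omega\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$

Thus $\tau=\lambda$, $\delta=\frac12\lambda$, $\nu=-\alpha(1-\frac12\lambda)$, and $\rho=0$. Comparison with (7) gives $(\zeta_0,\zeta_1,\zeta_2,\zeta_3)=(\frac12,1,0,\frac12)$, in agreement with [1, Table 1].

## 4 Conclusion

The canonical form of [1] is the observer form of a two-state algorithm under the four constraints (8). Two of the constraints come from the steady state, and the other two from the network average. The same recursion gives the technical conditions and an open set of convergent parameters, which proves minimality.

## 5 Appendix

### 5.1 Proof of Theorem 3

This is the argument of [1] in vector notation. The fixed-point equations of (2) are $Lx=0$ and $\alpha u=(\zeta_0I+\zeta_2L)w$. The first makes $y=x$ a multiple of $\mathbf 1$. Averaging the second gives $\alpha\bar u=\zeta_0\bar w=0$ by T3. So $\bar u=0$ by T1, and $y=x^\star\mathbf 1$.

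For existence, take $x=x^\star\mathbf 1$ and obtain $w$ from T2. If $\zeta_0\ne0$, averaging gives $\bar w=0=\bar w^0$. If $\zeta_0=0$, add a multiple of $\mathbf 1$ to $w$ so that $\bar w=\bar w^0$. ∎

### 5.2 Proof of Theorem 4

For any polynomial $P$, we have $P(L)\mathbf 1=P(0)\mathbf 1$, and the average of $P(L)y$ is $P(0)\bar y$.

**Existence and T1.** In a run with $y^k\to x^\star\mathbf 1$, the gradients $u^k$ tend to $g=\nabla\mathbf f(x^\star\mathbf 1)$, and $\bar g=0$. Passing to the limit in (5a) and then in (5b) gives

$$h^k\to\tau(0)x^\star\mathbf 1-\nu(L)g,\qquad \delta(0)x^\star\mathbf 1=\rho(L)g. \tag{9}$$

On the test problems, $x^\star$ and $g\perp\mathbf 1$ are arbitrary. Taking $g=0$ gives $\delta(0)=0$. Taking $g$ to be an eigenvector then shows that $\rho$ vanishes on $\Lambda$. Since $\deg\rho\le2$ and $|\Lambda|\ge3$, we get $\rho=0$.

The average of (5b) now reads $\bar h^{k+1}=\bar h^k$, so (9) gives

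$$\bar h^0=\tau(0)x^\star. \tag{10}$$

The left side does not depend on $x^\star$. Hence $\tau(0)=0$ and $\bar h^0=0$. The average of (5a) becomes $\bar y^{k+1}=\bar y^k+\nu(0)\bar u^k$. Thus $\nu(0)\ne0$, since otherwise every $x^\star$ would equal $\bar y^0$.

This proves (8). By (6) and (7), the algorithm is equivalent to (2) with $\alpha\neq0$.

**Uniqueness.** When $\rho=0$, the function $G_\lambda$ determines $\nu(\lambda)=\lim_{z\to\infty}zG_\lambda(z)$. Wherever $\nu(\lambda)\ne0$, it also determines the denominator $\nu(\lambda)(z-1)/G_\lambda(z)$ of (6). This happens at $0$ and at two or more points of $\Lambda$. Therefore $\nu,\tau,\delta$ are determined, and by (7) so are the parameters.

**T3.** On test problems, a run is linear in $(\xi^0,x^\star,g)$. Subtracting the run with $(x^\star,g)=(0,0)$ shows that the algorithm also converges from $\xi^0=0$, where $y^0=h^0=0$. The canonical form started at zero obeys the same recursion (5) from the same values, so it has the same iterates $y^k$.

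For any run of (2) with $y^k\to x^\star\mathbf 1$, equation (10) reads $\zeta_0\bar w^0=0$, which is T3.

**T2.** Let $v$ be a unit eigenvector of some $L\in\mathcal L$ with eigenvalue $\lambda\in\Lambda$, and put $e^k=v^{\mathsf T}y^k$. On a test problem, $v^{\mathsf T}u^k=me^k+v^{\mathsf T}g$. Eliminating $h$ from (5) shows that $e^k$ obeys the homogeneous linear recurrence with characteristic polynomial

$$\chi(z)=(z-1)^2+b(z-1)+\delta(\lambda),\qquad b=\tau(\lambda)-m\nu(\lambda). \tag{11}$$

Let $z_1,z_2$ be its roots, and take $\xi^0=0$ and $g=v$. Then $e^0=0$ and $e^1=\nu(\lambda)$, so

$$e^{k+1}-z_2e^k=\nu(\lambda)z_1^k.$$

The left side tends to zero. If $\nu(\lambda)\ne0$, it follows that $|z_1|<1$, and likewise $|z_2|<1$. The roots are real or conjugate, and $\delta(\lambda)=\chi(1)=(1-z_1)(1-z_2)$. Hence

$$0<\lambda(\zeta_0+\zeta_2\lambda)<4\qquad\text{for all }\lambda\in\Lambda\text{ with }\zeta_3\lambda\ne1. \tag{12}$$

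Being affine, $\zeta_0+\zeta_2\lambda$ is also positive at $1/\zeta_3$ if that point lies between two other elements of $\Lambda$. Outside the stated exception, $\zeta_0I+\zeta_2L$ is therefore invertible on $\mathbf 1^\perp$, which gives T2.

Finally, an optimal fixed point of (2) satisfies $(\zeta_0I+\zeta_2L)w=\alpha g$. If one exists for every $g\perp\mathbf 1$, this is T2 itself.

**Minimality.** By (12), $\Lambda\subset(0,\beta]$ for some $\beta$. A real monic quadratic $\chi$ has both roots in the open unit disk if $\chi(1)>0$, $\chi(-1)>0$, and $|\chi(0)|<1$ (the Schur–Cohn test). For (11), these inequalities hold whenever

$$0<\delta(\lambda)<b<2. \tag{13}$$

Let $\Omega\subset\mathbb R^5$ be the nonempty open set of positive parameters with

$$\zeta_0+\beta\zeta_2<\zeta_1<1/\beta,\qquad \beta\zeta_3<1,\qquad \alpha m<1.$$

These parameters satisfy (13) on $(0,\beta]$, so every $e^k$ tends to zero. From the zero state, $\bar y^{k+1}=\bar y^k-\alpha m(\bar y^k-x^\star)$, so $\bar y^k\to x^\star$. Thus every point of $\Omega$ gives a convergent algorithm.

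For these algorithms $\nu\delta\ne0$ on $(0,\beta]$, so the fraction (6) is in lowest terms there. Any equivalent algorithm (3) therefore has the same polynomials (4). Its canonical parameters are consequently rational functions of its matrix entries, defined wherever $\nu(0)\neq0$.

A family as in (d), with $p$ parameters, would thus give a $C^1$ map from an open subset of $\mathbb R^p$ whose image contains $\Omega$. For $p\le4$ such an image has measure zero in $\mathbb R^5$. Hence $p\ge5$. ∎

### 5.3 Proof of Lemma 5

For a $2\times2$ matrix $M$,

$$M+\operatorname{adj}M=\tau I,\qquad (\operatorname{adj}M)M=\delta I.$$

In particular, $\operatorname{adj}M$ is affine in $\lambda$. Since $B$ or $C$ is constant, the degree bounds follow.

Both identities are polynomial in $\lambda$, so they remain valid with $L$ in place of $\lambda$. Multiplying $\xi^{k+1}=\xi^k-M\xi^k+Bu^k$ by $C$ gives (5a), and multiplying it by $C\operatorname{adj}M$ gives (5b).

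Finally, with $s=z-1$ we have $zI-A=sI+M$. This matrix has adjugate $sI+\operatorname{adj}M$ and determinant $s^2+\tau s+\delta$, which gives (6). ∎
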